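\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=80pt, bottom=90pt, left=70pt, right=70pt]{geometry}

\newcommand{\var}{\operatorname{var}}
\newcommand{\Mn}{M${}^\natural$}

\newtheorem{thm}{\bfseries Theorem}
\newtheorem{lem}[thm]{\bfseries Lemma}
\newtheorem{cor}[thm]{\bfseries Corollary}
\newtheorem{remark}[thm]{\bfseries Remark}

\begin{document}
\title{Joint Winner Property in Every Arity:\\ Constraint Satisfaction with Local Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint winner property (JWP) of a binary valued constraint satisfaction problem says that the cost function is \Mn-convex on the subsets of each single assignment.
This condition makes sense in every arity.
For crisp constraints, it asks that the consistent subsets of each assignment form a matroid.
These matroids need not be restrictions of a common matroid, and so matroid intersection does not apply.
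We prove that, for every fixed arity, such instances can nevertheless be solved in polynomial time, over unbounded domains.
As a consequence, we classify all classes of bounded-arity instances that are defined by forbidding connected patterns in assignments:
such a class is tractable if all its patterns are matroids, and is NP-hard otherwise.
For general costs, we show that minimizing out the values always yields an \Mn-convex function of the set of variables.
\end{abstract}

\section{Introduction}
A {\it constraint satisfaction problem (CSP)} asks for an assignment of values to variables that avoids a given list of forbidden combinations.
In the {\it valued} version (VCSP), the combinations carry costs.
Most known tractable classes restrict either the constraint language or the way in which the constraints overlap.
A basic example of a different kind is the {\it joint winner property (JWP)} of Cooper--\v{Z}ivn\'y~\cite{CZ11}, which restricts the binary costs among any three values of three distinct variables.
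It covers the {\sc AllDifferent} constraint, and hence bipartite matching.

Iwamasa--Murota--\v{Z}ivn\'y~\cite{IMZ18} connected JWP with discrete convex analysis.
They proved that a binary instance can be completed to a quadratic \Mn-convex function on the set of all values exactly when it has the JWP and is {\it Z-free}.
Such an instance is solved by \Mn-convex intersection.
The remaining JWP instances are not completable, and are handled by a preprocessing from~\cite{CZ11} that is specific to binary constraints.
Other extensions of JWP also rest on one convex structure on all values.
This is so for the cross-free convex instances of Cooper--\v{Z}ivn\'y~\cite{CZ12}, which may have large arity, and for the binary instances of Hirai--Iwamasa--Murota--\v{Z}ivn\'y~\cite{HIMZ19}.

JWP itself asks for less, namely for \Mn-convexity within each assignment separately.
We ask whether this local condition is already a reason for tractability when the constraints are not binary.
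We prove that it is for CSPs, and that no weaker condition of the same type suffices.
Our results are the following.
\begin{itemize}
\item For every fixed $k$, a CSP of arity $k$ can be solved in polynomial time if the consistent subsets of each assignment form a matroid (Theorem~\ref{thm:main}).
The condition can be tested in polynomial time, and for $k=2$ it is the crisp JWP.
\item In every arity, this is the unique maximal tractable class that can be defined by forbidding connected patterns in assignments, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:dichotomy}).
\item If a cost function of any arity is \Mn-convex on each assignment, then its optimal value is an \Mn-convex function of the set of assigned variables (Theorem~\ref{thm:marginal}).
This applies to all JWP instances, Z-free or not.
\end{itemize}
The algorithm is for crisp constraints.
We do not obtain an algorithm for general costs in arity three or more (see Remark~\ref{rem:open}).

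If the local matroids are restrictions of a common matroid, our problem is the independent transversal problem of Rado~\cite{Rado42}, which is solved by matroid intersection~\cite{Edm70}.
B\'erczi--Kir\'aly--Yamaguchi--Yokoi~\cite[Theorem~1.2]{BKYY23} showed that, in this case, it is enough to have an oracle that tests partial assignments for consistency.
This is the closest algorithmic result known to us; see Oki~\cite{Oki26} for recent progress on related oracle models.
Without a common matroid, the oracle problem needs exponentially many queries (Remark~\ref{rem:arity}).
Thus an algorithm has to use the bound on the arity, and this is the main difficulty of the paper.
Our class also contains the bounded-arity extremal instances of the Lov\'asz local lemma~\cite{KS11,GJL19}, for which we know of no earlier polynomial-time satisfiability test.
For binary instances, classifications by forbidden patterns appear in~\cite{CZ12,CCCMS12}.

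\paragraph{Notations.}
We put $[r]:=\{1,\dots,r\}$ and $\overline{\mathbf R}:=\mathbf R\cup\{+\infty\}$, and abbreviate $X\cup\{a\}$ and $X\setminus\{a\}$ to $X+a$ and $X-a$.
The variables are $1,\dots,r$.
Their domains $D_1,\dots,D_r$ are finite, nonempty and pairwise disjoint, and $U:=\bigcup_i D_i$ is the set of {\it values}.
For $a\in D_i$ we write $\var(a)=i$.
A {\it partial assignment} is a set $X\subseteq U$ with at most one value in each domain, and $\var(X)$ is its set of variables.
It is an {\it assignment} if $\var(X)=[r]$.
Two partial assignments are {\it compatible} if their union is a partial assignment.
The result of overwriting $X$ by $Y$ is
\[
X[Y]:=Y\cup\{a\in X\mid \var(a)\notin\var(Y)\},
\]
and $X[a]$ stands for $X[\{a\}]$.

\section{Preliminaries}
\paragraph{\Mn-Convexity.}
Let $E$ be a finite set.
A function $g:2^E\to\overline{\mathbf R}$, not identically $+\infty$, is {\it \Mn-convex}~\cite{MS99,Mur03} if for all $A,B\subseteq E$ and $a\in A\setminus B$,
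\[
g(A)+g(B)\ \ge\ \min\Bigl\{\,g(A-a)+g(B+a),\ \min_{b\in B\setminus A}\bigl(g(A-a+b)+g(B+a-b)\bigr)\Bigr\}.
\]
It is {\it M-convex} if, in addition, all sets with a finite value have the same size.
The indicator function of a nonempty family closed under taking subsets is \Mn-convex if and only if the family consists of the independent sets of a matroid.
Two further standard facts are used, only in the proof of Theorem~\ref{thm:marginal}.
\begin{description}
\item[Fact 1 (see~\cite{Mur18}):] Let $\Delta$ be a set of $|E|$ new elements.
Then $g$ is \Mn-convex if and only if its {\it lift}, the function $B\mapsto g(B\cap E)$ on the $|E|$-element subsets of $E\cup\Delta$, is M-convex.
\item[Fact 2 ({\cite[Theorem~6.30]{Mur03}}):] A function $\omega$ on the subsets of a given size, not identically $+\infty$, is M-convex if and only if, for every real vector $p$, the minimizers of $\omega(B)+\sum_{e\in B}p(e)$ are the bases of a matroid.
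\end{description}

\paragraph{Joint Winner Property.}
Suppose that each value $a$ has a finite cost $c(a)$, and each pair of values $a,b$ of distinct variables has a cost $c(a,b)\in[0,+\infty]$.
The cost of a partial assignment is
\begin{align}\label{eq:binary}
f(X)=\sum_{a\in X}c(a)+\sum_{\{a,b\}\subseteq X}c(a,b).
\end{align}
The instance has the {\it JWP} if $c(a,b)\ge\min\{c(a,e),c(b,e)\}$ for all values $a,b,e$ of three distinct variables.
By~\cite[Lemma~2]{IMZ18}, this holds if and only if, for every assignment $X$, the restriction of $f$ to the subsets of $X$ is \Mn-convex.

\paragraph{Constraint Satisfaction.}
A CSP {\it instance} consists of the domains and a list of nonempty partial assignments, called {\it nogoods}.
It has {\it arity $k$} if every nogood has at most $k$ values.
We denote the size of the input by $N$, and the largest domain size by $d$.

A partial assignment is {\it independent} if it contains no nogood.
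An inclusion-minimal nogood is a {\it circuit}, and an independent assignment is a {\it solution}.
A set $S\subseteq[r]$ is {\it satisfiable} if $S=\var(X)$ for some independent $X$.
A {\it subinstance} is obtained by deleting variables or values, together with the nogoods that involve them.
The circuits contained in a surviving partial assignment are not affected by these deletions.

\section{Local \Mn-Convexity}
\paragraph{Locally \Mn-Convex Functions.}
Let $f$ be an $\overline{\mathbf R}$-valued function on partial assignments with $f(\emptyset)<+\infty$.
We call $f$ {\it locally \Mn-convex} if its restriction to the subsets of each assignment is \Mn-convex.
For functions of the form~\eqref{eq:binary}, this is the JWP.
The condition is weaker than having an \Mn-convex extension to $2^U$.
A similar distinction occurs in matching with contracts, between weak substitutes~\cite{HK08} and substitutable completability~\cite{HK15}.

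Even when $f$ has no such extension, it determines an \Mn-convex function on the variables.
\begin{thm}\label{thm:marginal}
If $f$ is locally \Mn-convex, then the function $S\mapsto\min\{f(X)\mid\var(X)=S\}$ on $2^{[r]}$ is \Mn-convex.
\end{thm}
This theorem and the results below are proved in Section~\ref{sec:proofs}.
Theorem~\ref{thm:marginal} gives no algorithm, since evaluating the new function is the problem to be solved.

\paragraph{Locally Matroidal Instances.}
A CSP instance is {\it locally matroidal} if the independent subsets of each assignment form a matroid.
Equivalently, the indicator function of its independent sets is locally \Mn-convex.
By the circuit axioms for matroids, this is also equivalent to the following condition.
\begin{description}
\item[(E)] If $C$ and $C'$ are distinct compatible circuits and $e\in C\cap C'$, then $(C\cup C')-e$ contains a circuit.
\end{description}
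Condition (E) can be tested in time $N^{O(1)}$, and it is inherited by subinstances.
We use two of its standard consequences~\cite{Oxley11}.
First, adding a value of a new variable to an independent set creates at most one circuit.
Second, {\it strong elimination} holds: for any $o\in C\setminus C'$, the circuit in (E) can be chosen to contain $o$.

The following instances are locally matroidal.
\begin{itemize}
\item Instances whose nogoods all have size two, and whose costs in $\{0,+\infty\}$ have the JWP.
\item Instances whose independent sets are the partial assignments that are independent in a given matroid on $U$.
\item Instances in which all nogoods have size $r$.
For example, let $D_1=\{a,b\}$ and $D_2=\{c,e\}$, with nogoods $\{b,c\}$, $\{a,c\}$, $\{a,e\}$.
This instance does not come from a matroid on $U$, in which $b$ and $e$ would have to be parallel.
\item {\it Extremal} instances~\cite{KS11,GJL19}, in which two distinct nogoods that share a variable are never compatible.
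Here (E) is vacuous.
Resampling finds a solution of a satisfiable extremal instance, but may take exponential expected time~\cite{GJL19}.
\item Instances in which each vertex of a digraph chooses an outgoing arc, and the nogoods are any family of directed cycles.
These are extremal.
If the digraph is strongly connected and all cycles of length at most $k$ are forbidden, then a solution exists if and only if there is a longer cycle (cf.~\cite{GN08}).
\end{itemize}

Our main result is the following.
\begin{thm}\label{thm:main}
Let $\kappa:=(2k+1)^{k+2}$.
Given a locally matroidal instance of arity $k$, one can find a solution, or decide that there is none, in deterministic time $(\kappa kd)^{\kappa}N^{O(1)}$.
\end{thm}
The exponent of $N$ is an absolute constant.
Thus the running time is polynomial for every fixed $k$, and for CNF formulas the problem is fixed-parameter tractable in the clause width.

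By Theorem~\ref{thm:marginal}, the satisfiable sets of variables form a matroid, and Theorem~\ref{thm:main} implements its independence oracle.
The greedy algorithm and \Mn-convex intersection~\cite{Mur03} therefore give the following.
\begin{cor}
For locally matroidal instances of fixed arity, a satisfiable set of variables of maximum weight can be found in polynomial time.
More generally, any \Mn-convex function $g:2^{[r]}\to\overline{\mathbf R}$ with $g(\emptyset)<+\infty$, given by a value oracle, can be minimized over the satisfiable sets in polynomial time.
\end{cor}

\begin{remark}\label{rem:arity}\upshape
Theorem~\ref{thm:main} has no analogue in which independence is merely easy to test.
Take $r$ Boolean variables, and let the nogoods be all assignments, or all assignments but one.
These instances are locally matroidal, and a deterministic algorithm needs $2^r$ independence queries to decide satisfiability.
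Moreover, if all cycles of length less than $r$ are forbidden in the digraph example, then the solutions are the Hamiltonian cycles.
\end{remark}

\paragraph{Classes Defined by Forbidden Patterns.}
A {\it pattern} is a hypergraph whose edges are nonempty and pairwise incomparable.
It is {\it matroidal} if its edges are the circuits of a matroid.
The pattern of an assignment $X$ has vertex set $X$, and its edges are the circuits contained in $X$.

Let $\mathcal H$ be a class of patterns closed under isomorphism, induced subhypergraphs, and disjoint unions.
These are exactly the classes obtained by forbidding a finite or infinite set of connected induced patterns.
Let $\mathrm{CSP}(\mathcal H)$ be the satisfiability problem for the instances in which the pattern of every assignment belongs to $\mathcal H$.
For example, the crisp JWP is obtained from the class of graphs with no induced path on three vertices.

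\begin{thm}\label{thm:dichotomy}
Let $\mathcal H$ be such a class, with edges of size at most $k$.
If every member of $\mathcal H$ is matroidal, then $\mathrm{CSP}(\mathcal H)$ is solvable in polynomial time.
Otherwise it is NP-hard, even for domains of size at most three.
\end{thm}

\section{Algorithm}\label{sec:algo}
All instances in this section are locally matroidal and have arity $k$.
A {\it near-solution} is an assignment $X$ that contains exactly one circuit.
We denote this circuit by $C(X)$, and put $V(X):=\var(C(X))$.
A {\it move} replaces $X$ by $X[a]$, where $\var(a)\in V(X)$.
Deleting the old value of this variable leaves an independent set, so $X[a]$ is a solution or a near-solution.
Moves are the single steps of an augmenting path in bipartite matching, and are also akin to the resampling steps of~\cite{MT10}.

A near-solution $W$ is a {\it witness} for each variable in $V(W)$, and a variable is {\it critical} if it has a witness.
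The usual augmenting path method keeps one witness for each variable and tries all moves from it.
Without a common matroid, different witnesses for the same variable are not interchangeable, and this method can miss a solution.

We therefore start with singleton domains and add one value at a time, as long as the subinstance remains unsatisfiable.
In an unsatisfiable instance every move produces another near-solution, and this allows us to control the witnesses.

\begin{lem}\label{lem:explore}
Given an unsatisfiable instance and a near-solution, one can compute in time $N^{O(1)}$ the set $R$ of critical variables, together with a witness for each of them.
The set $R$ is not satisfiable.
\end{lem}

\begin{lem}\label{lem:pin}
Suppose that we are given an unsatisfiable instance, a near-solution, a variable $j$, and a partial assignment $Y$ on critical variables other than $j$.
In time $|Y|!\,N^{O(1)}$ one can find a witness for $j$ that contains $Y$, or decide that there is none.
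\end{lem}

We call an instance {\it tight} if it is unsatisfiable and every variable with at least two values is critical.
The next lemma is the core of the proof.
It says that, when a new value makes a tight instance satisfiable, a bounded part of the solution already prevents all conflicts with this value.

\begin{lem}\label{lem:certificate}
Let $J'$ be an instance, and suppose that deleting a value $y$ from $J'$ gives a tight instance $J$ on the same variables.
Let $Z+y$ be a solution of $J'$, where $y\notin Z$.
Then there is a set $Y\subseteq Z$ of at most $\kappa$ values, on critical variables of $J$, such that no circuit containing $y$ is compatible with $Y$.
\end{lem}

These lemmas lead to the following procedure.
\begin{description}
\item[Algorithm for augmentation:]
\item[Input:] An instance $I$ and a near-solution $X_0$ of $I$.
\item[Step 1:] Let $J$ be the subinstance whose values are those of $X_0$.
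\item[Step 2:] Compute the critical variables of $J$ by Lemma~\ref{lem:explore}.
If each of them has the same domain in $J$ as in $I$, report that $I$ is unsatisfiable and stop.
\item[Step 3:] Choose a critical variable $j$ of $J$ and a value $y\in D_j$ that is not in $J$.
Let $J'$ be the subinstance of $I$ obtained by adding $y$ to $J$.
\begin{description}
\item[Step 3-1:] Generate {\it candidates} by the following search, starting from $Y=\emptyset$.
If no circuit of $J'$ containing $y$ is compatible with $Y$, declare $Y$ a candidate.
Otherwise, if $|Y|<\kappa$, choose one such circuit $C$, and continue with $Y+a$ for every value $a$ of $J$ whose variable is critical in $J$ and lies in $\var(C)\setminus(\var(Y)+j)$.
\item[Step 3-2:] For each candidate $Y$, use Lemma~\ref{lem:pin} to look for a witness $W\supseteq Y$ for $j$ in $J$.
If one is found, output $W[y]$ and stop.
\item[Step 3-3:] Put $J\leftarrow J'$ and return to Step~2.\qed
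\end{description}
\end{description}

\begin{remark}\label{rem:open}\upshape
Theorem~\ref{thm:marginal} suggests that locally \Mn-convex VCSPs of any fixed arity can be minimized in polynomial time.
For arity two this is the theorem of~\cite{CZ11}.
For larger arity it remains open, even for crisp constraints with arbitrary unary costs.
Our proof uses the fact that all subinstances of $J$ on the same variables are unsatisfiable, and we have no substitute for this in the presence of costs.
\end{remark}

\section{Proofs}\label{sec:proofs}
We prove Theorem~\ref{thm:marginal} first.
We then turn to the three lemmas of Section~\ref{sec:algo}, and deduce Theorems~\ref{thm:main} and~\ref{thm:dichotomy}.

\paragraph{Proof of Theorem~\ref{thm:marginal}.}
We begin with a statement on matroids.
\begin{lem}\label{lem:merge}
Let $(M_a)$ be a nonempty family of matroids on a ground set $G+*$, all with the same restriction to $G$.
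Then the sets that are independent in at least one $M_a$ are the independent sets of a matroid.
\end{lem}
\begin{proof}
Let $A$ be independent in $M_a$ and $B$ in $M_b$, with $|A|<|B|$.
If $A$ and $B$ are independent in the same member of the family, we can augment $A$ from $B$ in that member.
Otherwise both contain $*$, and $A$ is dependent in $M_b$.
Then $A-*$ spans $*$ in $M_b$, so $(A\cup B)-*$ has rank at least $|B|$ in the common restriction to $G$.
Hence $A$ can be augmented in $M_a$ by an element of $(A\cup B)-*$, and this element lies in $B\setminus A$.
\end{proof}

We {\it merge} a variable $j$ by replacing $D_j$ with a single value $*$, and setting $f(X+*):=\min_{a\in D_j}f(X+a)$ for every $X$ with $j\notin\var(X)$.
Merging all variables gives the function in the theorem.
Hence it suffices to show that one merge preserves local \Mn-convexity.

Fix an assignment $E$ of the variables other than $j$.
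For $a\in D_j$, let $f_a$ be the restriction of $f$ to the subsets of $E+a$, with $a$ renamed $*$.
Let $\omega_a$ be its lift as in Fact~1, with the same set $\Delta$ for all $a$.
The functions $\omega_a$ are M-convex, and they agree on the sets that avoid $*$.
We show that $\omega:=\min_a\omega_a$ satisfies the condition of Fact~2.
Fix a vector $p$, regarded as an additive set function.

Suppose first that some minimizer of $\omega+p$ avoids $*$.
Then all the functions $\omega_a+p$ have the same minimum.
Their minimizers are the bases of matroids $M_a$ of equal rank.
These matroids have the same nonempty family of bases avoiding $*$, and hence the same deletion of $*$.
By Lemma~\ref{lem:merge}, the union of their base families is the base family of a matroid.
This union is the set of minimizers of $\omega+p$.

Otherwise, increase $p(*)$ until a minimizer avoiding $*$ first appears.
This happens because $\omega(\Delta)=f(\emptyset)$ is finite.
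By the first case, the new minimizers are the bases of a matroid.
The old minimizers are those of its bases that contain $*$, and they too are the bases of a matroid.
Thus $\omega$ is M-convex, and $\min_a f_a$ is \Mn-convex by Fact~1.\qed

\paragraph{Proof of Lemma~\ref{lem:explore}.}
We first describe an operation that is used in all the remaining lemmas.
Let $W$ be a witness for $i$ in an unsatisfiable instance, and let $X$ be a near-solution with $i\notin V(X)$.
Then $C(X)\not\subseteq W$, because the only circuit in $W$ involves $i$.
Hence $X$ and $W$ differ at some variable in $V(X)$.
A {\it step toward $W$} is a move that gives such a variable its value in $W$.
Each step reduces the number of differences between $X$ and $W$.
Therefore
\begin{align}\label{eq:walk}
\text{after at most $r$ steps toward $W$, we have $i\in V(X)$.}
\end{align}

Let $X_0$ be the given near-solution.
We maintain a set $R\supseteq V(X_0)$ and a witness $W_i$ for each $i\in R$, starting from $R=V(X_0)$.
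Put
\[
U_R:=\bigcup_{i\in R}D_i,\qquad O:=X_0\setminus U_R.
\]
Suppose that some circuit $C\subseteq O\cup U_R$ contains a value $o\in O$.
We show how to enlarge $R$.

Starting from $X=X_0$, we make moves, and stop as soon as $V(X)\not\subseteq R$.
Until then only variables in $R$ are changed, so $O\subseteq X$.
We also update the circuit $C$, always keeping $o\in C\subseteq O\cup U_R$.
Let $F:=C\setminus X$, which is a subset of $U_R$.
As long as $V(X)\subseteq R$, the set $F$ is nonempty, since otherwise $o\in C=C(X)$.
Choose $i\in\var(F)$, and keep this choice until $F$ shrinks.
There are two cases.
\begin{itemize}
\item If $\var(a)\in V(X)$ for some $a\in F$, we move to $X[a]$.
This removes $a$ from $F$.
\item Otherwise, we take a step toward $W_i$.
Let $e\in C(X)$ be the value that this step removes.
The circuits $C$ and $C(X)$ are both contained in $X[F]$, and $o\in C\setminus C(X)$.
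If $e\in C$, we use strong elimination to replace $C$ by a circuit that contains $o$ and lies in $(C\cup C(X))-e$.
In either event the circuit $C$ now lies in $(X-e)\cup F$, so the step adds no value to $F$.
\end{itemize}
By~\eqref{eq:walk}, the set $F$ shrinks at least once in every $r+1$ moves.
Hence we stop within $k(r+1)$ moves, at a near-solution $X$ with $V(X)\not\subseteq R$.
We add the variables in $V(X)\setminus R$ to $R$, with $X$ as their witness.
All circuits needed here can be found by scanning the list of nogoods.

After at most $r$ enlargements, no circuit contained in $O\cup U_R$ meets $O$.
If $Z$ were independent with $\var(Z)=R$, then $Z\cup O$ would be a solution.
Thus $R$ is not satisfiable.
A witness for a variable outside $R$ would restrict to such a set $Z$.
Hence $R$ contains all critical variables.\qed

\paragraph{Proof of Lemma~\ref{lem:pin}.}
Suppose that some witness for $j$ contains $Y$.
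We claim that $Y$ has an ordering $y_1,\dots,y_s$ such that
\begin{align}\label{eq:order}
\text{for each $t$, some witness for $\var(y_t)$ contains $y_1,\dots,y_{t-1}$.}
\end{align}
We construct the ordering backward.
Let $Y'\neq\emptyset$ be the set of values not yet ordered, and let $X\supseteq Y'$ be a near-solution.
Every variable of $Y'$ is critical.
Take steps toward a witness for one of them until $V(X)$ meets $\var(Y')$, which happens by~\eqref{eq:walk}.
No variable of $Y'$ has been changed at this point.
Choose $a\in Y'$ with $\var(a)\in V(X)$, and place it last among the values of $Y'$.
Then $X$ is a witness for $\var(a)$ containing $Y'-a$, and we continue with $Y'-a$.
This proves the claim.

The algorithm tries all orderings $y_1,\dots,y_s$ of $Y$.
For $0\le t\le s$, let $J_t$ be the subinstance in which the variables of $y_1,\dots,y_t$ are restricted to these values.
Every $J_t$ is unsatisfiable, and we are given a near-solution of $J_0$.
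Given a near-solution of $J_{t-1}$, we use Lemma~\ref{lem:explore} to look for a witness $W$ for $\var(y_t)$ in $J_{t-1}$.
If there is none, we abandon the ordering.
Otherwise $W[y_t]$ is a near-solution of $J_t$.
Finally, we use Lemma~\ref{lem:explore} to look for a witness for $j$ in $J_s$.
If the required witness exists, all these searches succeed for an ordering that satisfies~\eqref{eq:order}.\qed

\paragraph{Proof of Lemma~\ref{lem:certificate}.}
We first show that a near-solution of a tight instance cannot have many disjoint modifications that are harmless one at a time but conflict in pairs.

\begin{lem}\label{lem:conflict}
Let $X$ be a near-solution of a tight instance of arity $k$.
Let $\mathcal F$ be a family of nonempty partial assignments, each of size at most $k$ and disjoint from $X$.
Suppose that the sets $\var(F)$ for $F\in\mathcal F$ are disjoint from each other and from $V(X)$, and that
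\begin{description}
\item[(a)] $X[F]$ is a near-solution for every $F\in\mathcal F$;
\item[(b)] for all distinct $F,H\in\mathcal F$, some circuit in $X[F\cup H]$ meets $H$.
\end{description}
Then $|\mathcal F|\le(2k+1)^k$.
\end{lem}

\begin{proof}
Give each member $F$ the weight $(2k+1)^{-|F|}$.
Suppose that $|\mathcal F|>(2k+1)^k$, so that the total weight exceeds $1$.
We describe a process that changes $X$ and $\mathcal F$.
Its final total weight will be equal to $1$, but also at least the initial total weight, which is a contradiction.

Call a member $F$ {\it touched} if $\var(F)$ meets $V(X)$.
At most $k$ members are touched at any time.
At the start of each round, the members are nonempty, are disjoint from $X$, and have disjoint sets of variables.
Moreover, at most one member is touched, (a) holds, and (b) holds whenever $H$ is untouched.
All of this is true initially.

\smallskip\noindent{\it A round.}
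A round begins with one move, from $X$ to $X'$, of one of the following kinds.
\begin{itemize}
\item If a member $G$ is touched, we {\it serve} it.
That is, we choose $g\in G$ with $\var(g)\in V(X)$, put $X':=X[g]$, and replace $G$ by $G':=G-g$.
\item If no member is touched, we choose a variable of some member and take a step toward a witness for it.
This variable has at least two values, so it is critical by tightness.
We use the same witness in consecutive rounds of this kind.
\end{itemize}
Next we prune the family.
Let $\mathcal T$ consist of the members that are touched with respect to $X'$, together with $G'$ if $G$ has just been served.
If $\mathcal T\neq\emptyset$, we keep one member of $\mathcal T$ of smallest size, preferring a touched member in case of a tie, and discard the rest of $\mathcal T$.
The process ends after a round in which $G'=\emptyset$.

\smallskip\noindent{\it The invariants.}
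After pruning, at most one member is touched.
Let $e\in C(X)$ be the value removed by the move.

Let $F$ be untouched before the move.
Then $C(X)\subseteq X[F]$, so $C(X)$ is the unique circuit in $X[F]$.
Thus $X'[F]$ is obtained from $X[F]$ by a move, and it is a near-solution because the instance is unsatisfiable.
For a served member we have $X'[G']=X[G]$.
Hence (a) is preserved.

Let $F$ and $H$ be distinct and both untouched before the move.
There is a circuit $D\subseteq X[F\cup H]$ that contains some $h\in H$.
We also have $C(X)\subseteq X[F\cup H]$ and $h\notin C(X)$.
By strong elimination we may assume that $e\notin D$.
Then $D\subseteq X'[F\cup H]$, so (b) holds for this pair.

It remains to consider a served member $G'$ and another member $H$, both of which survive the pruning.
The member $H$ was untouched before the move, so some circuit $D$ in $X[G\cup H]=X'[G'\cup H]$ meets $H$.
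It is also untouched after the move, since only one member of $\mathcal T$ survives.
By (a), the unique circuit in $X'[H]$ is therefore $C(X')$, which does not meet $H$.
Thus $D\not\subseteq X'[H]$, and so $D$ meets $G'$.
This proves (b) for the pair in both orders.
It also shows that
\begin{align}\label{eq:alone}
\text{if $G'=\emptyset$, then $G'$ is the only member that survives the pruning.}
\end{align}
(An empty $G'$ does survive, as the unique smallest member of $\mathcal T$.)

\smallskip\noindent{\it The total weight.}
The family never becomes empty.
By~\eqref{eq:walk}, at most $r$ consecutive rounds pass without a service, and each service decreases $\sum_{F\in\mathcal F}|F|$.
Hence the process ends, and by~\eqref{eq:alone} the final total weight is $1$.

Serving a member of weight $w$ increases the total weight by $2kw$.
A pruning discards at most $k$ members, and we charge their weight to a service as follows.
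If the member kept from $\mathcal T$ is touched, then it is served in the next round, and its weight $w$ is at least that of each discarded member.
We charge at most $kw$ to that service.
If the member kept is untouched, then it is the member $G'$ that has just been served.
By the rule for ties, every discarded member has size at least $|G'|+1=|G|$, and hence weight at most the weight $w$ of $G$.
We charge at most $kw$ to the service just performed.

Each service is charged at most once in each way, so the charges do not exceed its gain.
The final total weight is therefore at least the initial one, as claimed.
\end{proof}

We return to Lemma~\ref{lem:certificate}.
Put $j:=\var(y)$.
For every circuit $C$ of $J'$ containing $y$, the set $C\setminus(Z+y)$ is nonempty, because $Z+y$ is independent.
Let $\mathcal M$ be the family of inclusion-minimal sets of this form.
For $F\in\mathcal M$, fix a circuit $C_F\ni y$ with $C_F\setminus(Z+y)=F$.
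Then $|F|\le k-1$, $j\notin\var(F)$, and $C_F\subseteq Z[F]+y$.

We claim that $Z[F]$ is independent for every $F\in\mathcal M$.
Otherwise it contains a circuit $D$, and $D$ contains some $e\in F$, since $Z$ is independent.
The circuits $C_F$ and $D$ are compatible, and $y\in C_F\setminus D$.
Strong elimination gives a circuit $C\subseteq(C_F\cup D)-e$ with $y\in C$.
Then $C\setminus(Z+y)\subseteq F-e$, contrary to the minimality of $F$.

Let $\mathcal F_0\subseteq\mathcal M$ be a maximal subfamily whose members have disjoint sets of variables.
Let $Y$ be the restriction of $Z$ to the variables of the members of $\mathcal F_0$.
Each of these variables has at least two values in $J$, and so is critical.
Every circuit containing $y$ contains a member of $\mathcal M$.
By maximality, this member shares a variable with $Y$, and its value there is not the value of $Z$.
Thus no circuit containing $y$ is compatible with $Y$.

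It remains to bound $|Y|$.
Choose a value $a$ of $j$ in $J$.
Since $J$ is unsatisfiable, $X:=Z+a$ is a near-solution of $J$.
Remove from $\mathcal F_0$ the at most $k$ members whose variables meet $V(X)$.
On the remaining members, draw an arc from $F$ to $H\neq F$ if $\var(C_F)$ meets $\var(H)$.
All outdegrees are at most $k$, so every nonempty subgraph of the underlying graph has a vertex of degree at most $2k$.
Hence this graph is $(2k+1)$-colorable, and there is a subfamily $\mathcal F$ that spans no arc and satisfies
\[
|\mathcal F|\ge\frac{|\mathcal F_0|-k}{2k+1}.
\]

We check the hypotheses of Lemma~\ref{lem:conflict} for $X$ and $\mathcal F$ in $J$.
For $F\in\mathcal F$, the set $Z[F]$ is independent, so $X[F]=Z[F]+a$ is a near-solution.
This is (a).
For distinct $F,H\in\mathcal F$, both $C_F$ and $C_H$ lie in $Z[F\cup H]+y$, because no arc joins $F$ and $H$.
Any $h\in H$ belongs to $C_H\setminus C_F$.
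Eliminating $y$ gives a circuit that contains $h$ and lies in $Z[F\cup H]\subseteq X[F\cup H]$.
This is (b).

Thus $|\mathcal F|\le(2k+1)^k$, and
\[
|Y|\le(k-1)\,|\mathcal F_0|\le(k-1)\bigl((2k+1)^{k+1}+k\bigr)\le\kappa.
\]
This completes the proof of Lemma~\ref{lem:certificate}.\qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
We introduce the variables one at a time.
A solution on $[t-1]$, together with any value of the variable $t$, is a solution or a near-solution on $[t]$.
If $[t]$ is not satisfiable, then neither is $[r]$.
Hence at most $r$ calls to the augmentation algorithm suffice, and we analyze one call.

We show that $J$ is tight whenever Step~2 is entered.
Note that $X_0$ is always a near-solution of $J$, so the lemmas apply.
Initially $J$ is tight, since its only assignment is $X_0$.

(Step 2).
By Lemma~\ref{lem:explore}, the set of critical variables is not satisfiable in $J$.
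If these variables have their full domains, the set is not satisfiable in $I$ either.
The report is therefore correct.

(Step 3).
Suppose that Step~3-2 finds a witness $W\supseteq Y$.
Deleting the value of $j$ from $W$ leaves an independent set.
Thus any circuit in $W[y]$ would contain $y$ and be compatible with $Y$.
Since $Y$ is a candidate, there is no such circuit, and $W[y]$ is a solution.

Conversely, suppose that $J'$ has a solution.
As $J$ is unsatisfiable, it has the form $Z+y$.
Let $Y^*\subseteq Z$ be the set given by Lemma~\ref{lem:certificate}.
Suppose that the search in Step~3-1 reaches a set $Y\subseteq Y^*$ that is not a candidate.
Then $Y\neq Y^*$, so $|Y|<\kappa$.
The chosen circuit $C$ is compatible with $Y$ but not with $Y^*$.
Hence some $a\in Y^*\setminus Y$ has its variable in $\var(C)$, and the search continues with $Y+a$.
It follows that some candidate $Y$ is a subset of $Z$.
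Adding any value of $j$ in $J$ to $Z$ gives a witness for $j$ that contains $Y$, so Step~3-2 succeeds.

Therefore, if Step~3-3 is reached, then $J'$ is unsatisfiable.
Every witness in $J$ is also a witness in $J'$, and the only domain that has grown belongs to a critical variable.
Thus $J'$ is tight.

(Running time).
Step~3 is executed at most $|U|$ times.
The search tree in Step~3-1 has depth at most $\kappa$, and each node has at most $kd$ children.
By Lemma~\ref{lem:pin}, each candidate is processed in time $\kappa!\,N^{O(1)}$.
The total time is $(\kappa kd)^{\kappa}N^{O(1)}$.\qed

\paragraph{Proof of Theorem~\ref{thm:dichotomy}.}
If all members of $\mathcal H$ are matroidal, then every instance of $\mathrm{CSP}(\mathcal H)$ is locally matroidal and has circuits of size at most $k$.
Theorem~\ref{thm:main} applies after the nonminimal nogoods are deleted.

Suppose that $P\in\mathcal H$ is not matroidal, and call a set of its vertices independent if it contains no edge.
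By the local form of the augmentation axiom~\cite[Theorem~39.1]{Sch03}, there are a set $S$ and distinct vertices $a,b,c\notin S$ such that
\begin{align}\label{eq:gadget}
\text{$S+a$ and $S+b+c$ are independent, while $S+a+b$ and $S+a+c$ are not.}
\end{align}

We reduce from the satisfiability of CNF formulas with at most three literals in each clause and at most three occurrences of each Boolean variable, which is NP-complete~\cite{Tov84}.
We remove tautologies, repeated literals and pure literals, and negate variables where necessary.
We may then assume that each Boolean variable occurs once negatively and once or twice positively, in distinct clauses.

For each Boolean variable $x$, take a separate copy of the pattern induced by $P$ on $S+a+b+c$.
Identify the copy of $a$ with the negative occurrence of $x$, and the copies of $b$ and $c$ with its positive occurrences.
If there is only one positive occurrence, delete the copy of $c$.
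Each vertex in a copy of $S$ becomes the only value of a new CSP variable.
Each clause becomes a CSP variable whose values are the occurrences in that clause.
The nogoods are the edges of the copies.
They are partial assignments, since the vertices of one copy lie in distinct domains, and they are all circuits.

The pattern of any assignment is a disjoint union of induced subhypergraphs of $P$, and hence belongs to $\mathcal H$.
An assignment contains every copy of $S$ and selects one literal from each clause.
By~\eqref{eq:gadget}, it is a solution if and only if it selects no pair of complementary literals.
Such a selection exists if and only if the formula is satisfiable.\qed

\end{document}
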